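# MAXIMAL MONOTONICITY OF SUBDIFFERENTIALS AND THE MA–TRUDINGER–WANG CONDITION

Claude

*Autonomous unpublished manuscript*

**For a smooth, nondegenerate, twisted cost on mutually convex compact domains in $\mathbf R^n$, Rockafellar's theorem on the maximal monotonicity of subdifferentials holds if and only if the cost satisfies the weak Ma–Trudinger–Wang condition. The same is true of the squared distance on a compact Riemannian manifold, where one implication uses a recent preprint. On the domains above, the condition is also necessary and sufficient for all monotone maps with finite range to be optimal transports. The extension theorem for monotone sets, if it is to persist when Euclidean factors are adjoined, is equivalent there to the stronger condition of nonnegative cross-curvature.**

Let $X$ and $Y$ be sets, and let $b$ be a real function on $X\times Y$, called the *pairing*. In optimal transport, $-b$ is the cost. A function $f:X\to(-\infty,+\infty]$ which is finite somewhere is *$b$-convex* if

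$$f(x)=\sup\{b(x,y)-\psi(y)\mid y\in Y\}$$

for some $\psi:Y\to(-\infty,+\infty]$. Its *subdifferential* is the multivalued mapping

$$\partial_bf(x)=\{y\in Y\mid x\text{ minimizes }f-b(\cdot,y)\}.$$

Call two pairs $(x,y)$ and $(x',y')$ *compatible* if nothing is gained by exchanging partners:

$$b(x,y)+b(x',y')\ge b(x,y')+b(x',y).$$

A subset of $X\times Y$, or an operator having it as graph, is *monotone* if any two of its elements are compatible. It is *cyclically monotone* if, for any finitely many of its elements $(x_i,y_i)$, no permutation of the $y_i$ increases $\sum b(x_i,y_i)$. Maximality refers to inclusion of graphs. The cyclically monotone operators are exactly those contained in some $\partial_bf$ [18, 20].

For the duality pairing of a Banach space, Rockafellar [19] proved that every subdifferential is maximal monotone. We determine, for smooth pairings in finite dimensions, which property of the pairing is responsible for this. The standard hypothesis of transport theory will be used.

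**(H)** *$X$ and $Y$ are closures of nonempty bounded open sets in $\mathbf R^n$, $n\ge2$, and $b$ is of class $C^4$ near $X\times Y$. For all $(x,y)\in X\times Y$, the matrix $b_{xy}(x,y)$ is invertible, and the partial gradients $b_x(x,\cdot)$ and $b_y(\cdot,y)$ map $Y$ and $X$, respectively, one-to-one onto convex sets.*

Given $(x,y)$, consider curves with $x(0)=x$ and $y(0)=y$ such that $b_y(x(s),y)$ is affine in $s$ and $b_x(x,y(t))$ is affine in $t$. The pairing has *nonnegative cross-curvature* if always

$$\frac{\partial^4}{\partial s^2\partial t^2}\,b(x(s),y(t))\Big|_{s=t=0}\ge0. \tag{1.1}$$

It satisfies the *weak Ma–Trudinger–Wang condition* (MTW) if (1.1) holds whenever $\partial_s\partial_t\,b(x(s),y(t))$ vanishes at $s=t=0$. This is the condition that governs the regularity of optimal transport maps [13, 14, 22].

THEOREM A. *Under* (H), *the following are equivalent.*

(a) *The pairing satisfies* (MTW).

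(b) *For every $b$-convex $f$, the operator $\partial_bf$ is maximal monotone.*

(c) *Every maximal cyclically monotone operator is maximal monotone.*

Thus an inequality for fourth derivatives is equivalent to a statement which makes sense for any function on a product of two sets.

The next theorem concerns *maps*, meaning single-valued operators defined on all of $X$. A measurable map $T$ is *optimal* if it maximizes the integral of $b$ among all couplings of the volume measure on $X$ with its image under $T$.

THEOREM B. *Under* (H), *monotone maps are differentiable almost everywhere, and each of the following is equivalent to* (a).

(d) *Every monotone map $T$ for which $b_{xy}(x,Tx)\,DT(x)$ is symmetric almost everywhere is cyclically monotone.*

(e) *Every monotone map whose range has two-dimensional Hausdorff measure zero is cyclically monotone.*

(f) *Every monotone map with finite range is optimal.*

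The dimension in (e) cannot be raised. For the bilinear pairing on balls, projection onto a plane followed by rotation through a right angle is monotone but not cyclically monotone.

THEOREM C. *Let $X=Y$ be a complete connected smooth Riemannian manifold without boundary, of dimension at least two. Let $b=-d^2/2$, and understand* (MTW) *as a condition off the cut locus. Then* (b) *implies* (a). *If $X$ is compact,* (a), (b) *and* (c) *are equivalent. If in addition its first Betti number is zero, they are equivalent to* (f).

Rockafellar's theorem therefore holds on round spheres, their products, and complex projective spaces, which satisfy (MTW) [12]. It fails on every complete manifold having a negative sectional curvature, since (MTW) then fails [13].

Another basic fact of the bilinear theory is the extension theorem of Minty [16] and Debrunner and Flor [6]. When $Y$ is compact and convex, it says that every maximal monotone operator has nonempty values throughout $X$. Call this the *extension property*. Let $U_k$ be the closed unit ball of $\mathbf R^k$, and let $b_k$ be the pairing $b(x,y)+\langle s,t\rangle$ of $X\times U_k$ with $Y\times U_k$, so that $b_0=b$.

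THEOREM D. *Assume* (H). *If $b$ has nonnegative cross-curvature, then $b_k$ has the extension property for every $k\ge0$. Conversely, if $b_n$ has the extension property, then $b$ has nonnegative cross-curvature.*

Monotone sets for general costs have been studied by McCann, Pass and Warren [15], Ghoussoub and Moameni [9], and Gutiérrez and Montanari [10]. Burachik and Rubinov [5] observed that subdifferentials in abstract convexity need not be maximal. For the bilinear pairing, (f) is the theorem of Saks and Yu [21]. The method of combining monotonicity along lines with the absence of circulation appears in [3] and, for nonlinear pairings, in [4].

The closest earlier result is Loeper's [13]: (MTW) is equivalent to the connectedness of all the sets $\partial_bf(x)$. His maximum principle makes the implication from (a) to (b) short. On compact manifolds we take that principle from the preprint [17]. When the injectivity domains are known to be convex, the published result [8] suffices.

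The main point here is the converse, for which Loeper's examples do not serve. They are maxima of two functions $b(\cdot,y_i)+\text{const}$. At a point $x_0$ where both are active, every pair $(x_0,y_0)$ compatible with $\partial_bf$ already belongs to it, even if $\partial_bf(x_0)$ is disconnected. We shall instead arrange that $f-b(\cdot,y_0)$ and its conjugate counterpart both have local minima which are not global.

## 2. Preliminary results

Given $(x_0,y_0)$, put

$$M(x,y)=b(x,y)-b(x,y_0)-b(x_0,y)+b(x_0,y_0). \tag{2.1}$$

Then $(x,y)$ is compatible with $(x_0,y_0)$ exactly when $M(x,y)\ge0$. Replacing $b$ by a positive multiple of $M$ changes neither the monotone sets, nor the family of subdifferential mappings, nor the optimal maps.

By the *compact cases* we mean (H) and the case of a compact manifold in Theorem C. On a manifold, $b_x(x,y)$ will denote a chosen initial velocity, regarded as a covector, of a minimizing geodesic from $x$ to $y$ parametrized on $[0,1]$.

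The following facts are standard in the compact cases [23, Chapters 5 and 10]. In small coordinate balls, uniformly in $y$,

$$b(x',y)\ge b(x,y)+\langle b_x(x,y),x'-x\rangle-C|x'-x|^2. \tag{2.2}$$

Every $b$-convex $f$ is Lipschitz, and $\partial_bf(x)$ is never empty. At interior points where $f$ is differentiable,

$$\nabla f(x)=b_x(x,y),\qquad\forall y\in\partial_bf(x). \tag{2.3}$$

A measurable map $T$ is optimal if and only if $Tx\in\partial_bf(x)$ almost everywhere for some $b$-convex $f$.

In the compact cases, (MTW) has the following consequence, which we call *Loeper's property*. For each $y_0$ there are a convex body $\Omega\subset\mathbf R^n$ and a Lipschitz map $\Phi$ of $\Omega$ onto $X$, taking the interior of $\Omega$ diffeomorphically onto an open set, such that

$$w\mapsto b(\Phi w,y)-b(\Phi w,y_0)\quad\text{is quasiconvex},\qquad\forall y\in Y. \tag{2.4}$$

Under (H) this is the maximum principle of [13] (see also [11]), with $\Phi$ the inverse of $b_y(\cdot,y_0)$.

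On a manifold, $\Omega$ is the set of minimizing velocities at $y_0$ and $\Phi=\exp_{y_0}$. When all these sets are convex, (2.4) is proved in [8]. The theorem of [17] states that (MTW) implies this convexity, and that $\exp_xv\in\partial_bf(x)$ for every ordinary subgradient $v$ at $x$ of a $b$-convex $f$. Applied at $y_0$ to $\max_{i=1,2}\{b(\Phi w_i,\cdot)-b(\Phi w_i,y_0)\}$, whose subgradients there include the segment $[w_1,w_2]$, it gives (2.4).

PROPOSITION 1. *In either compact case, assume* (MTW). *Let $f$ be Lipschitz on $X$, and let $T$ be a map with $\nabla f(x)=b_x(x,Tx)$ almost everywhere. If $(x_0,y_0)$ is compatible with every pair $(x,Tx)$, then $x_0$ minimizes $f-b(\cdot,y_0)$.*

*Proof.* Choose $w_0\in\Omega$ with $\Phi w_0=x_0$, and put $F(w)=f(\Phi w)-b(\Phi w,y_0)$. For almost every interior point $w$, the function $F$ is differentiable at $w$ and the gradient identity holds at $x=\Phi w$. Fix such a $w$ and let $m(w')=M(\Phi w',Tx)$. By (2.2),

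$$F(w')-F(w)\le m(w')-m(w)+o(|w'-w|).$$

Compatibility gives $m(w)\ge0=m(w_0)$. By (2.4), therefore, $m\le m(w)$ on the segment $[w_0,w]$. It follows that $\langle\nabla F(w),w-w_0\rangle\ge0$. The Lipschitz function $F$ is thus nondecreasing along almost every ray from $w_0$, and by continuity $F\ge F(w_0)$. ∎

PROPOSITION 2. *In either compact case, let $T$ be a monotone map and put $\alpha(x)=b_x(x,Tx)$. Then $\alpha$ is differentiable almost everywhere. If its derivative in coordinates is symmetric almost everywhere, then $\alpha$ is a closed form, in the sense of distributions, on the interior of $X$.*

*Proof.* In a small coordinate ball, monotonicity and (2.2) give

$$\langle\alpha(x)-\alpha(x'),x-x'\rangle\ge-2C|x-x'|^2.$$

So $\alpha(x)+2Cx$ is monotone in the classical sense. Such a map is differentiable almost everywhere and locally of bounded variation [2]. Its distributional derivative is a nonnegative matrix measure, in the sense of quadratic forms, and the pointwise derivative is the density of the absolutely continuous part.

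It remains to see that the singular part of $D\alpha$ is symmetric. By Alberti's theorem [1], its density with respect to its total variation has the form $a\otimes a'$. Nonnegativity gives $\langle a,\zeta\rangle\langle a',\zeta\rangle\ge0$ for all $\zeta$, so $a$ and $a'$ are parallel. ∎

We next record a normal form. Suppose that $b$ is $C^4$ near $(x_0,y_0)$, with $b_{xy}$ invertible. Take $M_y(x,y_0)$ and $M_x(x_0,y)$ as new coordinates of $x$ and $y$. After a further linear change of $y$, we have $x_0=y_0=0$ and

$$M(x,0)=M(0,y)=0,\qquad M_y(x,0)=x,\qquad M_x(0,y)=y.$$

The coordinate changes are $C^3$ and act on the two variables separately, so $M_{xxyy}$ exists and is continuous. Taylor's formula in each variable gives

$$M(x,y)=\langle x,y\rangle+\int_0^1\!\!\int_0^1(1-s)(1-t)\,M_{xxyy}(sx,ty)[x,x,y,y]\,ds\,dt. \tag{2.5}$$

The curves in (1.1) through the base point are now the lines $sa$ and $ta'$. For these, the left side of (1.1) is $M_{xxyy}(0,0)[a,a,a',a']$, and the restriction in (MTW) is $\langle a,a'\rangle=0$.

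To control distant points we use the following condition. There are vectors $\xi(x)$, $x\in X$, bounded away from $0$ outside each neighborhood of $x_0$, and a function $\omega(r)=o(r)$, such that

$$M(x,y)\ge\langle\xi(x),y-y_0\rangle-(1+|\xi(x)|)\,\omega(|y-y_0|) \tag{2.6}$$

for all $x\in X$ and all $y$ in a fixed neighborhood of $y_0$. This condition survives $C^1$ changes of coordinates, with $\xi$ transformed linearly. Near $x_0$ it forces $\xi(x)=M_y(x,y_0)$.

PROPOSITION 3. *Let $x_0\in X$ and $y_0\in Y$ have coordinate neighborhoods in $\mathbf R^n$ on which $b$ is $C^4$ with $b_{xy}$ invertible. Assume* (2.6) *and its counterpart with the variables exchanged, and suppose that* (MTW) *fails at $(x_0,y_0)$.*

*Then there is a maximum $f$ of finitely many functions $b(\cdot,y)+\mathrm{const}$ such that $(x_0,y_0)$ is compatible with the whole graph of $\partial_bf$ but does not belong to it. In the compact cases there is also a monotone Borel map with finite range which is not optimal.*

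*Proof.* We first reduce to a model. Use the coordinates of (2.5), and choose $a,a'$ with $\langle a,a'\rangle=0$ and $M_{xxyy}(0,0)[a,a,a',a']=-4$. By mutually dual linear changes we may take $a=e_1$ and $a'=e_2$. For small $\delta>0$ put

$$D_\delta=\operatorname{diag}(\delta,\delta^3,\delta^2,\dots,\delta^2),\qquad E_\delta=\operatorname{diag}(\delta^3,\delta,\delta^2,\dots,\delta^2).$$

Then $D_\delta E_\delta=\delta^4I$, while $\delta^{-1}D_\delta$ and $\delta^{-1}E_\delta$ tend to the projections on $e_1$ and $e_2$. Rescale the coordinates and the pairing, replacing $M(x,y)$ by $\delta^{-4}M(D_\delta x,E_\delta y)$. By (2.5) we may then assume that $b=M$ and

$$|M(x,y)-M_0(x,y)|\le\eta|x|^2|y|^2\quad\text{for }|x|,|y|\le4, \tag{2.7}$$

where $\eta$ is as small as we please and

$$M_0(x,y)=\langle x,y\rangle-x_1^2y_2^2.$$

The balls of radius $4$ are regarded as subsets of $X$ and $Y$. The rescaling replaces $\xi$ by $D_\delta^{-1}\xi$. For small $\delta$, therefore, (2.6) holds with a new $\omega$, with $\xi(x)=x$ on the ball, and with $|\xi(x)|>4$ on the rest of $X$. The same applies to the counterpart of (2.6). Our assumptions are symmetric under exchange of $x$ with $y$ together with exchange of the indices $1$ and $2$.

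Fix $\varepsilon>0$ with $8\varepsilon+4n\varepsilon^2<1/16$. Let $k_1=l_2=1$, and let all other $k_i$ and $l_i$ equal $\varepsilon$. Let $P$ and $Q$ be the sets of vertices of the boxes

$$K=\prod_i[-k_i,k_i],\qquad L=\prod_i[-l_i,l_i].$$

With all choices of sign allowed, put

$$P'=\{\pm2e_1\pm3e_2\},\qquad Q'=\{\pm3e_1\pm2e_2\},$$

$$A=\{x\in2K\mid |x_1|\ge\tfrac12\},\qquad B=\{y\in2L\mid|y_2|\ge\tfrac12\}.$$

Thus $P\subset A$ and $Q\subset B$. On $A\times B$ we have $M_0\le8\varepsilon+4n\varepsilon^2-1/16<0$. On $P\times Q'$ and $P'\times Q$ we have $M_0\le2\varepsilon-1$, and on $P'\times Q'$ we have $M_0\le-4$. Moreover

$$\max_{y\in Q}M_0(x,y)\ge\varepsilon|x|-x_1^2,\qquad\max_{y\in Q'}M_0(x,y)\ge3|x_1|-4x_1^2.$$

We can therefore fix $\delta$, and with it $\eta$ and $\omega$, so that for some $\mu>0$

$$M\le-\mu\quad\text{on }A\times B\text{ and on }(P\cup P')\times(Q\cup Q'), \tag{2.8}$$

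$$\max_{y\in Q}M(x,y)\ge\varepsilon|x|/4\quad\text{if }x\in2K,\ |x_1|\le\varepsilon/2, \tag{2.9}$$

$$\max_{y\in Q'}M(x,y)\ge\varepsilon/4\quad\text{if }x\in2K,\ \varepsilon/2\le|x_1|\le1/2, \tag{2.10}$$

and so that the counterparts of (2.9) and (2.10) hold.

Now let $r>0$ be small. Define $\varphi$ on $X$ and $\psi$ on $Y$ by

$$\varphi(0)=r^2,\quad\varphi|_P=-r^2,\quad\varphi|_{P'}=\varepsilon/8,\quad\varphi(\pm re_i)=\tfrac32rl_i,$$

$$\psi(0)=r^2,\quad\psi|_Q=-r^2,\quad\psi|_{Q'}=\varepsilon/8,\quad\psi(\pm re_i)=\tfrac32rk_i,$$

with the value $+\infty$ elsewhere. For small $r$ we claim that

$$M(x,y)\le\varphi(x)+\psi(y),\qquad\forall x\in X,\ \forall y\in Y, \tag{2.11}$$

with strict inequality if $x\in P$ and $y\ne0$. If $x=0$ or $y=0$, the left side vanishes and the right side is nonnegative. On $(P\cup P')\times(Q\cup Q')$ the claim follows from (2.8), once $2r^2<\mu$. By symmetry it remains to consider $y=\pm re_i$.

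- If $x\in P$, then $M(x,y)\le rk_i+O(r^2)<\frac32rk_i-r^2$, by (2.7).
- If $x\in P'$, then $M(x,y)=O(r)<\varepsilon/8$.
- If $x=\pm re_j$, then $M(x,y)=O(r^2)<3\varepsilon r$.

This proves the claim. Define

$$f(x)=\max_y\{M(x,y)-\psi(y)\},\qquad g(y)=\sup_x\{M(x,y)-f(x)\}.$$

Taking $y=0$ shows that $f\ge-r^2$. Also $f(0)=r^2$, and $f\le\varphi$ by (2.11), so that $f=-r^2$ on $P$. Thus $0$ does not minimize $f$, which means that $0\notin\partial_bf(0)$.

We show next that, for small $r$,

$$\begin{aligned}f(x)&\ge r^2+\varepsilon|x|/4&&\text{if }x\in2K,\ |x_1|\le\varepsilon/2,\\ f(x)&\ge2r^2&&\text{at all other }x\notin A.\end{aligned} \tag{2.12}$$

The first line follows from (2.9). At the remaining points of $2K\setminus A$, (2.10) gives $f\ge\varepsilon/8$.

If $x\notin2K$, then $\xi=\xi(x)\notin2K$, so $\lambda=\max_i|\xi_i|/k_i$ exceeds $2$, and $1+|\xi|\le3\lambda$. Take $i$ attaining this maximum, and take $y=\pm re_i$ with the sign of $\xi_i$. By (2.6),

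$$f(x)\ge rk_i(\lambda-\tfrac32)-3\lambda\omega(r)\ge\lambda\bigl(\varepsilon r/4-3\omega(r)\bigr).$$

For small $r$, independently of $x$, this is at least $\varepsilon r/4\ge2r^2$. This proves (2.12).

Since $f\le\varphi$, we have $g(y)\ge\max_x\{M(x,y)-\varphi(x)\}$, and the same estimates apply to $g$. Fix $r$ so that all the preceding requirements hold. Then

$$f\ge-r^2,\qquad g\ge-r^2,\qquad f\ge r^2\text{ off }A,\qquad g\ge r^2\text{ off }B.$$

Suppose $y\in\partial_bf(x)$, so that $M(x,y)=f(x)+g(y)$. This number is at least $-2r^2>-\mu$, so $(x,y)\notin A\times B$ by (2.8). Hence one of $f(x)$ and $g(y)$ is at least $r^2$, and $M(x,y)\ge0$. The first assertion is proved.

For the second assertion, let $T_0x$ be the first point, in a fixed ordering of the finite set $\{\psi<+\infty\}$, at which the maximum defining $f(x)$ is attained. Then $T_0x\in\partial_bf(x)$. For $0<\tau<r^2$ put

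$$N=\{x\notin A\mid f(x)<r^2+\tau\}.$$

By (2.12), $N$ is an open neighborhood of $0$ contained in $\{|x|<4\tau/\varepsilon\}$, and its closure misses $A$. Let $T=0$ on $N$ and $T=T_0$ elsewhere.

To see that $T$ is monotone, we need only check that $M(x,y)\ge M(x',y)$ when $x\notin N$, $y=Tx$ and $x'\in N$. If $x\notin A$, then

$$M(x,y)-M(x',y)\ge f(x)-f(x')>0.$$

If $x\in A$, then $y\notin B$, so $y\notin Q$. Either $y=0$ and both sides vanish, or $M(x,y)=f(x)+\psi(y)\ge\psi(y)-r^2$. The last quantity has a positive lower bound independent of $\tau$, whereas $M(x',y)=O(\tau)$. So $T$ is monotone for small $\tau$.

Let $\tilde f=r^2+\tau$ on $N$ and $\tilde f=f$ elsewhere. This function is Lipschitz, since it equals $\max\{f,r^2+\tau\}$ off $A$ and equals $f$ off $\overline N$.

If $T$ were optimal, we would have $Tx\in\partial_bh(x)$ almost everywhere for some $b$-convex $h$. Then $h=\min h$ on $N$, while $\nabla h=\nabla f=\nabla\tilde f$ almost everywhere off $N$, by (2.3). The interior of $X$ is connected and dense, so $h-\tilde f$ would be constant. Hence $\tilde f$ would attain its minimum on $N$, which is false because $\tilde f=-r^2$ on $P$. ∎

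## 3. Proofs of Theorems A, B, C and D

*Proof of Theorem* A. If $\partial_bf\subset\partial_bh$, then $\nabla f=\nabla h$ almost everywhere by (2.3), so $h-f$ is constant. Every cyclically monotone operator lies in a subdifferential. It follows that the subdifferentials are exactly the maximal cyclically monotone operators, whatever the curvature. Thus (b) and (c) are equivalent.

Assume (a), and let $(x_0,y_0)$ be compatible with the graph of $\partial_bf$. Proposition 1, applied to any selection $T$ of $\partial_bf$, gives $y_0\in\partial_bf(x_0)$. This proves (b).

If (a) fails, then by continuity it fails at an interior point $(x_0,y_0)$. Put $\xi(x)=b_y(x,y_0)-b_y(x_0,y_0)$. By (H) this continuous function vanishes only at $x_0$, so (2.6) follows from compactness and Taylor's formula. Its counterpart follows in the same way. By Proposition 3, (b) fails. ∎

*Proof of Theorem* B. Let $T$ be a monotone map, with $\alpha$ as in Proposition 2. The map $(x,y)\mapsto(x,b_x(x,y))$ is a diffeomorphism near $X\times Y$. Hence $T$ is differentiable wherever $\alpha$ is, and at those points

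$$D\alpha=b_{xx}+b_{xy}DT.$$

Assume (a) and the symmetry in (d). By Proposition 2, the bounded form $\alpha$ is closed. Since $X$ is diffeomorphic to a convex body, $\alpha=\nabla f$ almost everywhere for a Lipschitz function $f$ on $X$. By Proposition 1, every $x\in X$ minimizes $f-b(\cdot,Tx)$. Summing the resulting inequalities around a cycle proves (d).

Assume (d), and let $T$ be as in (e). We claim that $DT$ has rank at most one almost everywhere. Otherwise some $2\times2$ minor of $DT$ is nonzero on a set of positive measure. We may take $T$ to be Lipschitz on that set, since the points of differentiability are covered by countably many measurable sets on which $T$ is Lipschitz. By Fubini's theorem and the area formula, the projection of $T(X)$ on some coordinate plane then has positive area, contrary to hypothesis.

At a point of differentiability, compatibility of the pairs over $x$ and $x+t\zeta$ gives $\langle\zeta,b_{xy}DT\,\zeta\rangle\ge0$ as $t\to0$. A matrix of rank at most one with nonnegative quadratic form is symmetric, as in Proposition 2. So (d) implies (e).

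Cyclically monotone measurable maps are optimal, so (e) implies (f). Finally, (f) implies (a) by the second assertion of Proposition 3. ∎

*Proof of Theorem* C. Suppose that (MTW) fails at a pair $(x_0,y_0)$ off the cut locus. We verify (2.6). For $x\in X$ choose a minimizing velocity $v=v(x)$ from $y_0$ to $x$. Then

$$b(x,\exp_{y_0}w)\ge b(x,y_0)+\langle v,w\rangle-C(1+|v|)|w|^2 \tag{3.1}$$

for small $w$, uniformly in $x$. Indeed, fix a small $\rho>0$. For $|v|\le\rho$, (3.1) is Taylor's formula. For $|v|>\rho$, the triangle inequality through the point $\exp_{y_0}(\rho v/|v|)$ gives

$$d(x,\exp_{y_0}w)\le|v|-\langle v/|v|,w\rangle+C|w|^2,$$

and (3.1) follows on squaring.

Put $\xi(x)=v(x)-v(x_0)$. If $\xi(x)\to0$, then $x=\exp_{y_0}v(x)\to x_0$. Since $b(x_0,\cdot)$ is smooth near $y_0$, (2.6) holds, and so does its counterpart. By Proposition 3, (b) fails, and (f) fails too if $X$ is compact.

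If $X$ is compact, the first two paragraphs of the proof of Theorem A apply unchanged. It remains to deduce (f) from (a) when the first Betti number vanishes.

Let $T$ be monotone with finite range. By Proposition 2, $\alpha$ is measurable, and hence so is $T$, since $Tx=\exp_x\alpha(x)$. On $T^{-1}(y)$, outside the null cut locus of $y$, the form $\alpha$ agrees with the differential of the smooth function $b(\cdot,y)$. Its derivative is therefore symmetric almost everywhere, and $\alpha$ is closed. By de Rham's theorem for currents it is exact, and its primitive is Lipschitz because $\alpha$ is bounded. Proposition 1 shows, as before, that $T$ is cyclically monotone. ∎

*Proof of Theorem* D. Under (H), nonnegative cross-curvature implies that $b(x,y)-b(x_0,y)$ is a convex function of $p=b_x(x_0,y)$, for all $x,x_0\in X$ [7, 12]. Both (H) and this convexity pass to $b_k$. It is thus enough to derive the extension property of $b$ from them, which the classical averaging argument does.

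Fix $x_0$ and finitely many mutually compatible pairs $(x_i,y_i)$. Write $g_i(p)=b(x_i,y)-b(x_0,y)$ and $p_i=b_x(x_0,y_i)$. Compatibility reads

$$g_i(p_j)+g_j(p_i)\le g_i(p_i)+g_j(p_j).$$

For any probability vector $\lambda$, the point $p=\sum\lambda_jp_j$ therefore satisfies

$$\sum_i\lambda_ig_i(p)\le\sum_{i,j}\lambda_i\lambda_jg_i(p_j)\le\sum_i\lambda_ig_i(p_i).$$

By the minimax theorem, some $p\in b_x(x_0,Y)$ has $g_i(p)\le g_i(p_i)$ for all $i$. The corresponding pair $(x_0,y)$ is compatible with every $(x_i,y_i)$. Compactness of $Y$ extends this to arbitrary monotone sets.

Conversely, suppose that (1.1) fails at some point, which we may take to be interior. In the coordinates of (2.5), the form

$$\sigma(a,a')=\tfrac14M_{xxyy}(0,0)[a,a,a',a']$$

is negative for some $a,a'$. Let $m=2n+1$. Choose the vertices $z_i=(a_i,a_i')$, $1\le i\le m$, of a simplex in $\mathbf R^{2n}$ so that

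$$\sum_iz_i=0,\qquad\sum_{i,j}\sigma(a_i,a_j')<0.$$

A small perturbation of the configuration $(a,a'),-(a,a'),0,\dots,0$ will do. Put $z_j^*=(a_j',-a_j)$, so that the matrix $\langle z_i,z_j^*\rangle$ is skew. Let $\sigma_j=m^{-1}\sum_i\sigma(a_i,a_j')$, and fix $\theta>0$ with

$$\kappa=\sum_j\sigma_j+(m-1)\theta<0.$$

The vector $(\langle z_i,w\rangle)_i$ can be any vector with sum zero. Hence there are $w_j\in\mathbf R^{2n}$ with

$$\langle z_i,w_j\rangle+\sigma(a_i,a_j')=\sigma_j+\theta(\delta_{ij}-1/m).$$

Let $\tilde M$ be the function (2.1) for $b_n$, based at the origins. For small $\rho>0$, put $u_i=\rho z_i$ and $v_j=\rho z_j^*+\rho^3w_j$. By (2.5),

$$\tilde M(u_i,v_j)=\rho^2\langle z_i,z_j^*\rangle+\rho^4\bigl(\sigma_j+\theta(\delta_{ij}-1/m)\bigr)+o(\rho^4). \tag{3.2}$$

Distinct pairs $(u_i,v_i)$ are therefore compatible, with margin $2\theta\rho^4+o(\rho^4)$.

Suppose that $(0,v)$ is compatible with all of them, that is,

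$$\tilde M(u_i,v)\le\tilde M(u_i,v_i),\qquad i=1,\dots,m. \tag{3.3}$$

By (H), $p=\tilde M_u(0,v)$ is a bounded global coordinate on $Y\times U_n$. For $u$ near $0$ and all $v$,

$$\tilde M(u,v)=\langle u,p\rangle+O(|u|^2|p|^2).$$

This follows from (2.5) when $p$ is small, and from Taylor's formula in $u$ otherwise. Since $\max_i\langle z_i,p\rangle\ge c|p|$ for some $c>0$, (3.2) and (3.3) force $p=O(\rho^3)$. The left sides of (3.3) then have sum $O(\rho^8)$, while the right sides have sum $\kappa\rho^4+o(\rho^4)$. For small $\rho$ this is impossible. Thus any maximal monotone operator containing the pairs $(u_i,v_i)$ has empty value at $0$. ∎

REMARK 1. Let $b(x,y)=-|x-y|^p/p$ on $\mathbf R^n\times\mathbf R^n$, with $n\ge2$ and $1<p<\infty$. Then (b) holds if and only if $p=2$. The case $p=2$ follows from [19].

For $p\ne2$, define $y(t)$ by $b_x(x,y(t))=e_1+te_2$. If (MTW) held off the diagonal, the function

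$$-b_{xx}(x,y(t))[e_1,e_1]=(1+t^2)^{\frac{p-2}{2(p-1)}}\Bigl(1+\frac{p-2}{1+t^2}\Bigr)$$

would be concave on $\mathbf R$. This is impossible, since it is positive and not constant. Condition (2.6) holds with $\xi(x)=M_y(x,y_0)$, because $b_y(\cdot,y_0)$ is a homeomorphism of $\mathbf R^n$ and

$$|b_y(x,y)-b_y(x,y_0)|\le C(1+|b_y(x,y_0)|)\,|y-y_0|^{\min(1,p-1)}$$

for $|y-y_0|\le1$. Its counterpart holds by symmetry, so Proposition 3 applies.

REMARK 2. Under (MTW), the extension property can fail for $b$ itself. Take $b(x,y)=\log(1+\langle x,y\rangle)$ on two copies of the disc $|x|\le1/2$ in $\mathbf R^2$. The partial gradients are projective maps, so (H) holds. Since $b_{xx}[\zeta,\zeta]=-\langle b_x,\zeta\rangle^2$, (MTW) holds with equality.

Let $x_1,x_2,x_3$ have norm $1/4$ and sum zero, and let $y_i=Jx_i-\theta x_i$, where $J$ is rotation through a right angle. Compatibility of these pairs amounts to

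$$(1-\theta/16)^2\ge(1+\theta/32)^2-3/1024,$$

which holds for small $\theta>0$. A pair $(0,y)$ compatible with all three would have $\langle x_i,y\rangle\le-\theta/16$ for each $i$, contradicting $\sum x_i=0$. For this pairing, then, Rockafellar's theorem is true and the extension theorem is false.
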